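# EVERY DIFFERENTIABLE STRICTLY CONVEX FUNCTION ON $R^n$ IS THE OBJECTIVE OF A $C^2$ SYMMETRIC DUAL PROGRAM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

To apply a duality theorem for convex-concave functions to the minimization of a given convex function $f$, one first writes

$$\text{(R)}\qquad f(x)=\max_y K(x,y),$$

with $K$ convex in $x\in R^n$ and concave in $y\in R^m$. The hypotheses on $K$ then determine which functions $f$ the theorem covers. Two choices with $m=n$ are classical:

$$K(x,y)=x^Ty-f^*(y),\qquad K(x,y)=\min_w\left[f(w)+y^T(x-w)+\tfrac12|x-w|^2\right]. \tag{1}$$

The first is only as smooth as the conjugate $f^*$. The second, the augmented Lagrangian [12, Ch. 11], has a Lipschitz gradient but need not be twice differentiable.

Dantzig, Eisenberg and Cottle [2] state their symmetric duality theorem for the "general strict case," in which $K$ is of class $C^2$, strictly convex in $x$ and strictly concave in $y$. Their proof infers a definite Hessian from strict convexity. That inference is invalid, and the journal version [3] makes definiteness a hypothesis. Definiteness in $y$ forces $f$ to have a locally Lipschitz gradient. This leaves the question of how much larger the general strict case is.

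We show that it is as large as it could be. **Every differentiable strictly convex $f$ on $R^n$ has a representation (R) in the general strict case, with $m=2n+1$, in which all second derivatives of $K$ vanish at every maximizing pair $(x,y)$.** No modulus of continuity for $\nabla f$ and no modulus of convexity for $f$ is assumed. Differentiability and strict convexity are also necessary. Thus weakening $C^2$ to $C^1$ in the general strict case would admit no new objective on $R^n$.

Three negative results accompany the construction.

* For a typical $f$, in the sense of Baire category, $C^2$ cannot be raised to $C^{2,\alpha}$ for any $\alpha>0$, however large $m$ is.
* For a typical $f$, every representation in the general strict case has, at every maximizing pair, a zero Hessian in $x$ and a singular Hessian in $y$. So the definiteness used in [2] and [3] cannot be restored by perturbing the linear cost or by choosing another strict $K$.
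* For some differentiable strictly convex $f$, every $C^2$ representation needs $m\ge n+1$, more than in (1).

We do not determine where between $n+1$ and $2n+1$ the least sufficient $m$ lies.

Stoer [14] and Mangasarian and Ponstein [9] derived duality from minimax theorems without Hessian conditions, and Bazaraa and Goode [1] extended the symmetric pair to cones. These papers take $K$ as given. Every finite convex function is locally a maximum of smooth functions over a compact index set [12, Thm. 10.33], but that statement requires neither concavity nor smoothness in the index. The closest examples we know are those of Kiselman [6] and Sedykh [13], in which projecting a $C^\infty$ convex body destroys the continuity or the existence of second derivatives. Such projections always retain Lipschitz first derivatives, whereas here $\nabla f$ is merely continuous.

The construction borrows ideas from Whitney's function that is nonconstant on a connected critical set [15] and from Nash's successive corrugations [10]. The number $2n+1$ arises from a counting argument like Kolmogorov's [8]. The main difficulty is to preserve convexity when the strict convexity available is arbitrarily weak.

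Section II fixes the terminology, Section III gives the construction, and Section IV proves the negative results.

## II. The Representation Problem

A *kernel* is a $C^2$ function $K$, defined near $R^n_+\times R^m_+$, that is convex in $x$ and concave in $y$ on that set. It is *strict* if both properties are strict. As in [2], $K_1,K_2$ are the partial gradients and $K_{11},K_{12},K_{21},K_{22}$ are the blocks of the Hessian. The symmetric dual programs are:

| PRIMAL (P) | DUAL (P\*) |
|---|---|
| Min $\ \xi=K-y^TK_2$ | Max $\ \eta=K-x^TK_1$ |
| $K_2\le0,\quad x\ge0,\quad y\ge0$ | $K_1\ge0,\quad x\ge0,\quad y\ge0$ |

We say that $K$ *represents* $f$ on a set $X$ if $f(x)=\max_{y\ge0}K(x,y)$ for all $x\in X$, with the maximum attained. If $(x,y)$ is feasible for (P) and $y'\ge0$, concavity gives

$$K(x,y')\le K(x,y)+(y'-y)^TK_2(x,y)\le\xi(x,y). \tag{2}$$

A maximizing $y$ satisfies $K_2\le0$ and $y^TK_2=0$. Hence $f(x)$ is the least value of $\xi(x,\cdot)$ over the feasible $y$. In this sense $f$ is the objective of (P).

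## III. Representation

**THEOREM 1 (Representation Theorem):** Let $f$ be a differentiable convex function on $R^n$ whose gradient has open range, and let $m=2n+1$. There is a $C^2$ function $K$ on $R^n\times R^m$ such that:

(a) $K$ is convex in $x$ and strictly concave in $y$. It is strictly convex in $x$ if $f$ is.

(b) For every $x$, the maximum of $K(x,\cdot)$ is $f(x)$, and it is attained at a point $y(x)\in[1,2]^m$.

(c) The whole Hessian of $K$ is zero at $(x,y(x))$ for every $x$.

NOTE: If $f$ is strictly convex, then $\nabla f$ is continuous and injective, so its range is automatically open. The range is also open if $f$ grows superlinearly. By adding to $f$ the squared distance to a ball, one can therefore represent any differentiable convex function on any bounded set.

Put $G=\nabla f(R^n)$ and $v=f^*$. We use the following standard facts [11, §§23, 26]. The set $G$ is the interior of the domain of $v$. The function $v$ is strictly convex on $G$ and has no subgradient on $\partial G$. For each $x$, the function $x^Tp-v(p)$ has bounded upper level sets and attains its maximum $f(x)$ only at $p=\nabla f(x)$.

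Strict convexity will be used in the following form. Let $B$ be a compact subset of an open ball $O$ whose closure lies in $G$. There is $c>0$ such that every affine function $\ell$ supporting $v$ at a point of $B$ satisfies

$$v(p)-\ell(p)\ge c(1+|p|)\qquad(p\in G\setminus O). \tag{3}$$

Indeed, compactness gives a uniform positive lower bound for $v-\ell$ on $\partial O$, and convexity extends it along rays from the point of support.

We regard $v$ also as a function of $w=(p,z)\in G\times R^m$, and put

$$Q_k(p,z)=\tfrac12\left(k|p|^2-|z|^2/k\right).$$

Note that $Q_l-Q_k$ is convex for $l\ge k$.

The plan is to build a convex function $V\ge v$ that touches $v$ along the graph of a very rough map $z=\gamma(p)$ and whose curvature in $p$ tends to infinity near that graph. Conjugation in $p$ will turn this infinite curvature into zero curvature. The first lemma supplies curvature at one scale.

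**LEMMA 1:** Let $D\subset G$ be compact, $Z\subset G\times[1,2]^m$, and $k\ge1$. Suppose that each point of $D$ has a neighborhood $O$ and an affine map $\pi:R^m\to R^n$, of Lipschitz constant at most $1/(2k)$, such that

$$\pi(z)=p\quad\text{whenever }(p,z)\in Z,\ p\in O. \tag{4}$$

Then for any $A,\varepsilon>0$ there are a function $U\ge0$ on $G\times R^m$ and a number $\tau>0$ such that:

(a) $v/4+U$ is convex, $U=0$ on $Z$, and $U$ is $\varepsilon$-Lipschitz in $z$.

(b) $v/4+U-AQ_k$ is convex near every point $(p,z)$ with $p\in D$ and $U(p,z)<\tau$.

Proof: Cover $D$ by the interiors of closed balls $B_1,\dots,B_L$. Choose them so that each $B_l$ lies in an open ball $O_l$, with closure in $G$, on which (4) holds for a map $\pi_l$.

Let $v_l$ be the supremum of the affine functions supporting $v$ at points of $B_l$. Then $v_l\le v$, with equality on $B_l$. By (3), $v-v_l\ge c(1+|p|)$ outside $O_l$, for a common $c>0$. Define

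$$H(t)=\kappa\left(\sqrt{|t|^2+s^2}-s\right),\qquad U(p,z)=\frac1{4L}\sum_{l=1}^L\big[v_l(p)-v(p)+H(p-\pi_l(z))\big]_+ .$$

The function $H$ is convex and $\kappa$-Lipschitz, and $0\le H(t)\le\kappa|t|$. The function

$$v/4+U=\frac1{4L}\sum_l\max\{v(p),\ v_l(p)+H(p-\pi_l(z))\} \tag{5}$$

is convex.

Fix $0<\kappa\le\varepsilon$ so small that $\kappa|p-\pi_l(z)|\le c(1+|p|)$ on $G\times[1,2]^m$ for all $l$. On $Z$, the $l$-th term of $U$ vanishes by (4) if $p\in O_l$, and by the choice of $\kappa$ otherwise. This proves (a) for every $s>0$.

For $|t|\le s$, the Hessian of $H$ is at least $\kappa/(3s)$ times the identity. Choose $s$ with $\kappa/(3s)\ge8kAL$, and put $\tau=\kappa s(\sqrt2-1)/(4L)$.

Suppose $p\in\operatorname{int}B_l$ and $U(p,z)<\tau$. Then $|p-\pi_l(z)|<s$, and near $(p,z)$ the $l$-th maximum in (5) equals $v(p)+H(p-\pi_l(z))$. Let $T$ be the linear part of $\pi_l$. Near this point, the second derivative of $H(p-\pi_l(z))/(4L)$ in a direction $(a,b)$ is at least

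$$2kA|a-Tb|^2\ge kA|a|^2-2kA|Tb|^2\ge A\left(k|a|^2-|b|^2/k\right).$$

The remaining terms of (5) are convex, so (b) follows. Q. E. D.

**LEMMA 2:** There are a continuous map $\gamma:G\to[1,2]^m$, with graph $\Gamma$, and a strictly convex function $V$ on $G\times R^m$ such that:

(i) Off $\Gamma$, the function $V$ is $C^\infty$, has positive definite Hessian, and exceeds $v$.

(ii) $V=v$ on $\Gamma$, and $V(p,\gamma(p)+h)=v(p)+o(|h|)$ for each $p\in G$.

(iii) For each $k$, the function $V-Q_k$ is locally convex on a neighborhood of $\Gamma$.

(iv) $V-v/2$ differs from a convex function by at most $\operatorname{dist}(p,\partial G)$.

Proof: *Step 1. Sawtooth maps.* Fix $a_1,\dots,a_m\in R^n$, any $n$ of which are linearly independent. Let $\Lambda$ bound the norms of the inverses of all matrices having $n$ of these vectors as rows.

Consider maps whose $q$-th coordinate is $\zeta_q(a_q^Tp)$, where $\zeta_q$ is Lipschitz and is locally affine off a locally finite set $C_q\subset R$. Call such a map *admissible* if no $p$ satisfies $a_q^Tp\in C_q$ for more than $n$ values of $q$.

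We modify one coordinate by adding to $\zeta_q(t)$ a sawtooth $\alpha\operatorname{dist}(\lambda t+\beta,\mathbb Z)$ and adjoining its breakpoints to $C_q$. However small $\alpha>0$ is, a large $\lambda$ makes all the new slopes as large in absolute value as we wish. Only countably many points lie on break hyperplanes of $n$ other coordinates. Hence admissibility is preserved for all but countably many $\beta$.

Starting from the constant map $(1,\dots,1)$, modify each coordinate once. This gives an admissible $\gamma_1$ with values in $[1,3/2]^m$ and all slopes at least $2\Lambda m$ in absolute value.

We shall obtain $\gamma_{k+1}$ from $\gamma_k$ by modifying the coordinate $q\equiv k\pmod m$, making its absolute slopes at least $2\Lambda(k+m)$ and keeping its values in $[1,2]$. All absolute slopes of $\gamma_k$ are then at least $2\Lambda k$. Put

$$Z_k=\{(p,z)\in G\times[1,2]^m:\ z_q=\gamma_k(p)_q\ \text{ for all } q\not\equiv k\}.$$

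This set is determined by $\gamma_k$, and it contains the graphs of both $\gamma_k$ and $\gamma_{k+1}$.

Near any given point, at least $n$ of the $2n$ coordinates prescribed in $Z_k$ are affine functions of $p$. Solving these $n$ equations for $p$ gives (4), with Lipschitz constant at most $1/(2k)$. This is where $m=2n+1$ is used.

*Step 2. The order of the choices.* Exhaust $G$ by nonempty compact sets $D_k\subset\operatorname{int}D_{k+1}$. Put $U_0=0$ and $\tau_0=\delta_0=1$. Given $\gamma_k$, proceed as follows.

1. Apply Lemma 1 to $D_k,Z_k$, with $A=2^{k+1}$ and $\varepsilon=\min\{1,\tau_{k-1}/(4m)\}$. This gives $U_k$ and $\tau_k$.
2. Choose $0<\delta_k<\min\{\delta_{k-1}/2,\ 2^{-k-2}\tau_k\}$.
3. Form $\gamma_{k+1}$, using a sawtooth of height at most $\delta_k/4$.

The maps $\gamma_k$ converge uniformly to a continuous $\gamma$ with values in $[1,2]^m$, and $|\gamma-\gamma_k|\le\delta_k/2$. Define

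$$W_k=2^{-k}(U_{k-1}+U_k)-\delta_k,\qquad W=\sup_{k\ge1}W_k .$$

Each $v/4+W_k$ is convex. Both $U_{k-1}$ and $U_k$ vanish on the graph of $\gamma_k$ and are $1$-Lipschitz in $z$. Consequently $W_k\to0$ locally uniformly, and

$$-\delta_k\le W_k\le-\delta_k/2\quad\text{on }\Gamma. \tag{6}$$

Thus $W$ is finite and nonnegative, $W=0$ on $\Gamma$, and $v/4+W$ is convex.

*Step 3. Curvature near $\Gamma$.* By (6), the open set

$$\Omega_k=\{w\in\operatorname{int}D_k\times(0,3)^m:\ W_j(w)<W_{k+1}(w)\text{ for all }j\le k\}$$

contains the part of $\Gamma$ over $\operatorname{int}D_k$. We claim that

$$v/4+W-Q_k\ \text{ is locally convex on }\Omega_k. \tag{7}$$

Fix $N>k$ and $w\in\Omega_k$. Any index attaining $\max_{j\le N}W_j(w)$ has the form $l+1$ with $l\ge k$. The inequality $W_{l+1}(w)\ge W_l(w)$ gives

$$U_l(w)\le U_{l+1}(w)+2^{l+1}\delta_l<\frac{\tau_l}{4m}\,2\sqrt m+\frac{\tau_l}2\le\tau_l .$$

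By Lemma 1(b), $2^{-l-1}(v/4+U_l)-Q_l$ is convex near $w$. Hence so is $v/4+W_{l+1}-Q_k$.

Near $w$, only indices that attain the maximum at $w$ contribute to it. Therefore $v/4+\max_{j\le N}W_j-Q_k$ is locally convex on $\Omega_k$, and so convex on every ball in $\Omega_k$. Letting $N\to\infty$ proves (7).

*Step 4. Strict convexity off $\Gamma$.* Let $w_0=(p_0,z_0)\notin\Gamma$. Take an affine $\ell(p)$ supporting $v$ at $p_0$, and an affine $e(z)$ with $e(z_0)>0>e(\gamma(p_0))$. Consider

$$h(w)=\ell(p)+t\,e(z)+t'\sqrt{1+|w|^2}.$$

For $t,t'>0$, this function has positive definite Hessian and exceeds $v$ at $w_0$. If $t$ and then $t'$ are small enough, it is strictly below $v$ on $\Gamma$. Near $p_0$ this follows from $e(\gamma(p))<0$, and elsewhere from (3) and the boundedness of $\gamma$.

Select a sequence $h_i$ of these functions so that the open sets $\{h_i>v\}$ cover the complement of $\Gamma$. Choose $c_i>0$ with $\sum c_i=1/4$ and $\sum c_i(|h_i(0)|+\operatorname{Lip}h_i)<\infty$. Put

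$$V_0=v+W+\sum_ic_i[h_i-v]_+=\frac v2+\Big(\frac v4+W\Big)+\sum_ic_i\max\{v,h_i\}. \tag{8}$$

Then $V_0-v/2$ is convex. Off $\Gamma$, the function $V_0$ exceeds $v$ and is locally strongly convex. By (7), $V_0-Q_k$ is locally convex on $\Omega_k$ and locally strongly convex on $\Omega_k\setminus\Gamma$.

For any $k$, near a given point of $\Gamma$ we have

$$V_0-v=\sup_{l>k}W_l+\sum_{i>k}c_i[h_i-v]_+ .$$

The Lipschitz constant in $z$ of the right side tends to zero as $k\to\infty$. So $V_0$ satisfies (ii).

It remains to smooth $V_0$ off $\Gamma$ while keeping these properties. This is done in the Appendix. Q. E. D.

**Proof of Theorem 1:** *Step 1. A monotonicity estimate.* Let $(x,g)\in\partial V(p,z)$ and $(x',g')\in\partial V(p',z')$. Write $\Delta$ for the difference between primed and unprimed quantities, and put

$$\mu=\Delta x^T\Delta p+\Delta g^T\Delta z .$$

There are numbers $r_j$, decreasing strictly to zero, such that

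$$\mu\ge j|\Delta p|^2-|\Delta z|^2/j\quad\text{whenever }p\in D_j\text{ and }|g|,|\Delta p|,|\Delta z|\le r_j. \tag{9}$$

To see this, use (iii) to choose $\rho>0$ so that $V-Q_j$ is locally convex within distance $3\rho$ of the part of $\Gamma$ over $D_j$. Let $c>0$ be the minimum of $V-v$ on the compact set where $p\in D_j$ and $|z-\gamma(p)|=\rho$. By convexity in $z$, we have $|g|\ge c/\rho$ whenever $p\in D_j$ and $|z-\gamma(p)|\ge\rho$.

Take $r_j<\min\{\rho,c/\rho\}$. Under the conditions in (9), $V-Q_j$ is then convex on the segment joining $(p,z)$ to $(p',z')$, and the inequality follows.

*Step 2. Definition of $K$.* Choose a continuous nondecreasing $\psi$ on $[0,\infty)$ with

$$\psi(0)=0,\qquad\psi(r_{i+1}/16)\ge64/i\quad(i\ge1). \tag{10}$$

Let $\varphi''=\psi$ and $\varphi(0)=\varphi'(0)=0$, and put $\Phi(u)=\varphi(|u|)$ on $R^m$. Then $\Phi$ is $C^2$, strictly convex and coercive. The eigenvalues of its Hessian at $u$ lie between $\frac12\psi(|u|/2)$ and $\psi(|u|)$. Define

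$$K(x,y)=\max_{(p,z)\in G\times R^m}\left[x^Tp-V(p,z)-\Phi(y-z)\right]. \tag{11}$$

We check that the maximum is attained. Replace $V$ by its lower semicontinuous hull $\bar V\ge v$. The upper level sets in (11) are then compact, so there is a maximizer $(\bar p,\bar z)$, and $\bar V$ has a subgradient there.

Suppose $\bar p\in\partial G$. Put $p_t=\bar p+t(p_1-\bar p)$ with $p_1\in G$. As $t\downarrow0$, the values $V(p_t,\bar z)$ and $v(p_t)$ tend to the finite numbers $\bar V(\bar p,\bar z)$ and $v(\bar p)$. The subgradient inequality and (iv) give

$$-O(t)\le V(p_t,\bar z)-\bar V(\bar p,\bar z)\le\tfrac12\big(v(p_t)-v(\bar p)\big)+O(t).$$

But at a point where a convex function is finite and has no subgradient, its derivative toward any interior point of its domain is $-\infty$ [11, Thm. 23.3]. This contradiction shows that $\bar p\in G$.

By strict concavity, the maximizer $(p,z)$ in (11) is unique and depends continuously on $(x,y)$. Put $u=y-z$ and $g=\nabla\Phi(u)$. Then $K$ is $C^1$, and

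$$K_1=p,\qquad K_2=-g,\qquad(x,g)\in\partial V(p,z). \tag{12}$$

The bracket in (11) is affine in $x$ and jointly concave in $(y,p,z)$, so $K$ is convex-concave. Since $V\ge v$ and $\Phi\ge0$, we have $K(x,y)\le f(x)$, with equality exactly on the closed set

$$M=\{(x,\gamma(\nabla f(x))):x\in R^n\}.$$

This proves (b).

*Step 3. Behavior off $M$.* If the maximizer $(p,z)$ lies in $\Gamma$, then $g=0$ by (ii). Hence $y=z$ and $x\in\partial v(p)$, so $(x,y)\in M$.

Off $M$, therefore, the maximizer lies off $\Gamma$. There $g\ne0$, because $\gamma(p)$ is the only minimizer of $V(p,\cdot)$. So both $V''(p,z)$ and $\Phi''(u)$ are positive definite. By the implicit function theorem, $K$ is $C^2$ off $M$. Its second derivative in a direction $(d,e)$ is

$$\max_{a,b}\left[2d^Ta-V''[a,b]-\Phi''[e-b]\right],$$

where $V''[\cdot]$ and $\Phi''[\cdot]$ denote the quadratic forms. Thus $K_{11}$ is positive definite and $K_{22}$ is negative definite off $M$.

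Each $x$ has only one partner $y$ in $M$, so $K$ is strictly concave in $y$. A segment on which $K(\cdot,y)$ is affine must lie in $M$, where $K=f$. This proves (a).

*Step 4. Behavior on $M$.* Let $(x_0,y_0)\in M$. Fix any $j\ge2$ with $\nabla f(x_0)\in\operatorname{int}D_j$. We show that $\nabla K$ is $(4/j)$-Lipschitz on some neighborhood of $(x_0,y_0)$.

Take two nearby points $(x,y)$ and $(x',y')$. Put $r=\max\{|u|,|u'|\}$ and $\nu=\Delta g^T\Delta u$. By continuity, we may take the neighborhood so small that (9) applies with index $j$, that $4r\le r_j$, and that $\psi(r)\le1/j$.

Average $\Phi''$ over the segment $[u,u']$. At least a quarter of this segment has norm at least $r/2$. The eigenvalues of the average therefore lie between $\frac18\psi(r/4)$ and $\psi(r)$, so

$$\nu\ge\tfrac18\psi(r/4)|\Delta u|^2,\qquad\nu\ge j|\Delta g|^2. \tag{13}$$

We claim that

$$\mu+\tfrac12\nu\ge\tfrac j2|\Delta p|^2-\tfrac4j|\Delta y|^2. \tag{14}$$

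If $|\Delta z|\le\max\{2|\Delta y|,|\Delta p|\}$, this follows directly from (9).

Otherwise, $\Delta y=\Delta z+\Delta u$ gives

$$|\Delta p|<|\Delta z|<2|\Delta u|\le4r .$$

Also $|g|\le r\psi(r)\le r$. Let $i\ge j$ be the largest index with $4r\le r_i$. Then (9) applies with index $i$. Since $r/4>r_{i+1}/16$, (10) and (13) give $\nu/2\ge|\Delta z|^2/i$. Hence $\mu+\nu/2\ge i|\Delta p|^2$, and (14) holds in this case too.

Put $E=|(\Delta x,\Delta y)|$ and $F=|(\Delta p,\Delta g)|$. By (12), $F$ is the norm of the change in $\nabla K$. By (13) and (14),

$$EF\ge\Delta x^T\Delta p+\Delta g^T\Delta y=\mu+\nu\ge\tfrac j2F^2-\tfrac4jE^2 .$$

This implies $F\le4E/j$.

Since $j$ may be arbitrarily large, $\nabla K$ is differentiable at $(x_0,y_0)$ with derivative zero. The Hessian thus exists everywhere, and the same Lipschitz bounds show that it is continuous at points of $M$. So $K$ is $C^2$ and (c) holds. Q. E. D.

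**COROLLARY 1:** A function $f:R^n\to R$ equals $\max_{y\ge0}K(\cdot,y)$, for some $m$ and some strictly convex-concave $K\in C^2(R^n\times R^m)$, if and only if $f$ is differentiable and strictly convex. The same is true with $C^1$ in place of $C^2$.

Proof: Sufficiency is Theorem 1. Conversely, let $K$ be $C^1$ and strictly convex-concave. The maximizer $y(x)$ is unique and continuous, so $f$ is differentiable, with $\nabla f(x)=K_1(x,y(x))$. At each $x$, the strictly convex function $K(\cdot,y(x))$ touches $f$ from below, so $f$ is strictly convex.

**COROLLARY 2:** Let $f$ and $K$ be as in Theorem 1, and form (P) and (P\*) with the kernel $K+c^Tx$, for any $c\in R^n$. The optimal solutions of (P) are the pairs $(\bar x,y(\bar x))$ for which $\bar x$ minimizes $f(x)+c^Tx$ on $R^n_+$. Each of them also solves (P\*), and the Hessian of the kernel is zero at each.

Proof: The description follows from (2), whose first inequality is strict for $y\ne y'$. At such a pair, $K_2=0$, $K_1+c\ge0$ and $\bar x^T(K_1+c)=0$. The pair is therefore feasible for both programs, with $\xi=\eta$. It solves (P\*) by weak duality [2, Thm. 1], which says that no feasible value of $\eta$ exceeds a feasible value of $\xi$. The last assertion is Theorem 1(c).

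## IV. Limits of Representation

The results of this section are local. They apply to representations on any open ball $X\subset R^n_+$. We first dispose of the sign constraints on $y$.

**LEMMA 3:** Let a kernel $K$ represent $f$ on $X$. There are an integer $N$ and an open ball $I$, with rational center and radius and with closure in $X$, having the following property. After some coordinates of $y$ are set to zero and deleted, every $x\in I$ has a maximizer all of whose coordinates lie in $[1/N,N]$.

Proof: Fix $N$ and a set of coordinates. Consider the $x$ that have a maximizer with these coordinates in $[1/N,N]$ and the others zero. They form a relatively closed subset of $X$. These countably many subsets cover $X$, so one has interior by Baire's theorem. Q. E. D.

Let $\mathcal C$ be the completely metrizable space of convex functions on $R^n$, under locally uniform convergence. The category method used next goes back to Klee [7]; see also Zamfirescu [16].

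**THEOREM 2:** Let $\omega$ be continuous and increasing, with $\omega(0)=0$. There is a residual set of functions $f\in\mathcal C$, all differentiable and strictly convex, with the following properties. If a kernel $K$, with any $m$, represents $f$ on an open ball $X\subset R^n_+$, then:

(a) On some compact subset of $X\times R^m_+$, the Hessian of $K$ has no modulus of continuity of the form $L\omega$ with $L$ constant.

(b) If $K$ is strict, then $K_{11}=0$ and $K_{22}$ is singular at $(x,y(x))$ for every $x\in X$.

NOTE: The choice $\omega(t)=1/\log(e+1/t)$ excludes all the classes $C^{2,\alpha}$ at once. By Theorem 1, all these functions do have strict $C^2$ representations.

Proof: For each integer $N$, consider the functions that, in the closed ball of radius $N$ about the origin, are affine on a segment of length $1/N$ or have a subdifferential of diameter at least $1/N$. They form a closed set containing no smooth strictly convex function, so this set is nowhere dense. Hence the differentiable strictly convex functions are residual.

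Next consider the following subsets of $\mathcal C$, indexed by a rational ball $I$ and integers $m,N,L,i$:

* $\mathcal F_1$: on $I$, the function $f$ is the maximum over $y$, attained in $[1/N,N]^m$, of a convex-concave function on $I\times(1/(2N),2N)^m$ that has $C^2$ norm at most $L$ and whose Hessian has modulus $L\omega$.
* $\mathcal F_2$: $f$ has an $L$-Lipschitz gradient on $I$.
* $\mathcal F_3$: $f-x_i^2/L$ is convex on every segment in $I$ parallel to the $i$-th axis.

All these sets are closed, the first by the Arzelà–Ascoli theorem. Polyhedral convex functions with a kink in $I$ are dense in $\mathcal C$, and they plainly belong to neither $\mathcal F_2$ nor $\mathcal F_3$.

Suppose such a function belongs to $\mathcal F_1$. Restrict it to a suitable line through a kink and subtract an affine function. We may then assume that $f(t)=\max\{0,-\sigma t\}$ near $t=0$, with $\sigma>0$. Let $y_+$ and $y_-$ be maximizers at a small positive and a small negative value of $t$. At these points $K(\cdot,y_\pm)$ touches $f$ from below, so convexity gives

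$$K(t,y_+)\ge0,\qquad K(t,y_-)\ge-\sigma t .$$

Thus $y_+$ is an interior maximizer for all small $t\ge0$. Hence $K_2(t,y_+)=0$ for these $t$, and $K_{21}(0,y_+)=0$.

Now put $y_\beta=y_++\beta(y_--y_+)$ for $0\le\beta\le1$. Concavity gives $K(t,y_\beta)\ge-\beta\sigma t$, with equality at $t=0$. Hence $K_1(0,y_\beta)=-\beta\sigma$, and

$$K_{12}(0,y_+)(y_--y_+)=-\sigma .$$

This contradicts the symmetry of the Hessian.

All the listed sets are therefore nowhere dense. Take a differentiable strictly convex $f$ outside their union. Lemma 3 and the exclusion of the sets $\mathcal F_1$ give (a).

For (b), recall that $y(x)$ is continuous. If $K_{11}\ne0$ at a maximizing pair, then some diagonal entry is at least $2c>0$ near that pair. Comparison with $K(\cdot,y(x))$ gives, locally,

$$f(x+te_i)+f(x-te_i)-2f(x)\ge2ct^2 .$$

So $f$ lies in a set $\mathcal F_3$, which has been excluded.

If $K_{22}$ is nonsingular at a maximizing pair, it is uniformly negative definite nearby. Adding the optimality inequalities for two nearby maximizing pairs gives

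$$0\le\big(K_2(x',y')-K_2(x,y)\big)^T\Delta y\le C|\Delta x||\Delta y|-c|\Delta y|^2 .$$

Then $y(x)$ is Lipschitz nearby, and so is $\nabla f(x)=K_1(x,y(x))$. So $f$ lies in a set $\mathcal F_2$, which has also been excluded. Q. E. D.

**THEOREM 3:** For every $n$ there is a differentiable strictly convex $f$ on $R^n$ such that every kernel representing $f$ on an open ball in $R^n_+$ has $m\ge n+1$.

Proof: Let $s$ be an increasing homeomorphism of $R$ with $s'=0$ almost everywhere. Let $f$ be the conjugate of $\sum_i\int_0^{p_i}s(t)\,dt$. Then $f$ is differentiable and strictly convex, and $\nabla f$ is the inverse of

$$S(p)=(s(p_1),\dots,s(p_n)).$$

The map $S$ is injective and has derivative zero almost everywhere, so it is $C^1$ on no nonempty open set.

Suppose $K$ represents $f$ with $m\le n$, and apply Lemma 3. For each $p$ in the open set $\nabla f(I)$, we obtain a positive vector $y_p$ with

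$$K_1(S(p),y_p)=p,\qquad K_2(S(p),y_p)=0 .$$

An almost everywhere differentiable map agrees with a $C^1$ map outside a set of arbitrarily small measure [5, 3.1.16]. Their derivatives agree almost everywhere on the set where the maps coincide. So there are a set $E\subset\nabla f(I)$ of positive measure and a $C^1$ map $\tilde S$ such that $\tilde S=S$ and $D\tilde S=0$ on $E$.

At each $(p,y_p)$ with $p\in E$, the derivative in $p$ of $K_1(\tilde S(p),y)-p$ is minus the identity. Near that point, the zeros of this expression therefore form the graph of a $C^1$ map $p=P(y)$. Countably many of these graphs contain all the points $(p,y_p)$ with $p\in E$. At each such point, $DP=K_{12}$.

By Sard's theorem, for a $C^1$ map from an open subset of $R^m$ to $R^n$ with $m\le n$, the image of the points of rank less than $n$ has measure zero. Since $E$ has positive measure, we must have $m=n$, and $K_{12}$ must be invertible at some $(S(p),y_p)$.

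At this point the whole Hessian of $K$ is nonsingular. Indeed, suppose

$$K_{11}a+K_{12}b=0,\qquad K_{21}a+K_{22}b=0 .$$

Then $a^TK_{11}a=b^TK_{22}b$. Semidefiniteness forces $K_{11}a=0$ and $K_{22}b=0$, and so $a=b=0$.

By the inverse function theorem, the system $K_1(x,y)=p'$, $K_2(x,y)=0$ has a $C^1$ solution $(x(p'),y(p'))$ for $p'$ near $p$. Each of these pairs is maximizing, so $\nabla f(x(p'))=p'$. Hence $S(p')=x(p')$ is $C^1$ near $p$, a contradiction. Q. E. D.

## APPENDIX

### The Smoothing Step in Lemma 2

We use Richberg's method of regularized maxima; see [4, Ch. I, §5]. The details are included because several convexity conditions must be preserved together.

Let $V_0$ be given by (8). Put

$$\Omega=(G\times R^m)\setminus\Gamma,\qquad\epsilon(w)=\min\{\operatorname{dist}(w,\Gamma)^2,\ \operatorname{dist}(p,\partial G)\}.$$

The distance to the empty set is taken to be infinite.

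For $k\ge2$, let $\Gamma_k$ be the compact part of $\Gamma$ over $D_{k-1}$. Choose $\rho_k\downarrow0$ so that the closed $2\rho_k$-neighborhood of $\Gamma_k$ lies in $\Omega_k$. Let $N_k$ be its open $\rho_k$-neighborhood.

Take a family of open balls $B_i=B(w_i,R_i)$, $i\ge1$, locally finite in $\Omega$, with closures in $\Omega$ and with $2R_i\le\operatorname{dist}(B_i,\Gamma)$. Choose it so that the balls $B(w_i,R_i/3)$ cover $\Omega$. Each $B_i$ meets only finitely many $N_k$, and for those $k$ its closure lies in $\Omega_k$.

On $\bar B_i$, let $V_i$ be a mollification of $V_0$ with error at most $t_i/10$, plus the function $t_i(1-4|w-w_i|^2/R_i^2)$. Take $t_i>0$ and the mollification radius small enough that the following hold:

* $V_i$ has positive definite Hessian, and so does $V_i-Q_k$ whenever $B_i$ meets $N_k$. This uses the strong convexity noted after (8).
* $V_i-t_i/10>V_0$ on $B(w_i,R_i/3)$.
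* $V_i+t_i/10<V_0$ on $\partial B_i$, and $V_i+t_i/10\le V_0+\epsilon$ on $B_i$.

Let $\theta_i$ be independent random variables with a smooth density supported in $[-1/10,1/10]$. Define $V=V_0$ on $\Gamma$, and

$$V(w)=\mathbb E\max_{i:\,w\in B_i}\big(V_i(w)+t_i\theta_i\big)\qquad(w\in\Omega).$$

Then $V_0\le V\le V_0+\epsilon$. So $V$ is continuous and satisfies (ii) and (iv).

An index $i$ never attains the maximum near $\partial B_i$. Locally in $\Omega$, therefore, $V$ is a fixed smooth convex function of finitely many $V_i$, and the partial derivatives of that function are nonnegative and sum to one. It follows that $V$ is smooth and that its Hessian dominates a convex combination of the Hessians of the $V_i$. This proves (i). It also shows that $V-Q_k$ is locally convex on $N_k\setminus\Gamma$.

A continuous function on an open convex set is convex if it has a local affine support at every point. For otherwise, on some segment, its excess over the chord would have a positive maximum, and no local support could exist at the last point attaining that maximum.

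At points of $\Gamma$, the function $V$ inherits such a support from $V_0$. At points of $\Gamma\cap N_k$, the function $V-Q_k$ inherits one from $V_0-Q_k$. Thus $V$ is convex, and $V-Q_k$ is locally convex on $N_k$. The sets $N_l$ with $l\ge k$ cover $\Gamma$, and $Q_l-Q_k$ is convex, so (iii) follows.

Finally, by (i), a nontrivial segment on which $V$ is affine would lie in $\Gamma$. Since $\Gamma$ is a graph, the segment would project onto a nontrivial segment of $G$ on which $v$ is affine. This is impossible, so $V$ is strictly convex.
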